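# One Surviving Region Suffices: A Short Proof of the PhaseWin Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

PhaseWin, due to Gu et al., accelerates greedy attribution by discarding weak regions and accepting nearly best ones. Its main theorem is a $1-1/e-o(1)$ approximation guarantee for monotone submodular objectives. The original proof accounts for the discarded regions phase by phase and solves a perturbed recurrence. We show that this accounting is unnecessary. Unless the output is already good enough, the one region that the classical greedy argument needs at each step cannot have been discarded. The resulting proof is the textbook argument plus one case distinction. It implies the original finite bound, and it relaxes the condition on the deletion ratio from $o(1/k)$ to at most $1/((e-1)k)$, which is asymptotically best possible.

## 1. Introduction

Search-based attribution explains a prediction by selecting image regions that maximize a set function [8]. Greedy selection does this well, but it rescores every candidate at every step. PhaseWin [1] rescores all candidates only once per phase and permanently discards those of small gain. Theorem 3.1 of [1] states that these shortcuts cost only $o(1)$ in the approximation ratio.

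The difficulty is that a discarded region may belong to the optimal set. The proof in [1] therefore splits that set into a surviving part and one discarded part for each earlier phase. It bounds the resulting double sum, obtains a recurrence with two coefficient sequences, unrolls it, and passes to a limit. This leads us to ask:

> ***Must the discarded regions be accounted for at all?***

They need not be. The greedy argument uses only one optimal region per step, whose gain is at least a $1/k$ share of the remaining gap. If that region was weak enough to be discarded, the gap is already small. Otherwise the usual greedy step goes through.

This note contributes the following.

- **A shorter proof.** It has no partition of the optimum, no sum over phases and no error term in the recurrence. It relies on no outside result.
- **A stronger bound.** The losses from pruning and from inexact selection do not accumulate. Only the larger of the two is paid.
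- **The sharp pruning threshold.** For budget $k$ and deletion ratio $\gamma$, the guarantee holds up to $k\gamma=1/(e-1)$, and this constant cannot be increased.

## 2. Related Work

**Analyses of PhaseWin.** The closest earlier proof is in Appendix E of [1]. The extended version [2] isolates selection and deletion conditions, which we also use, and allows a non-submodular residual in the objective. Its Theorem 1 has the same constant as [1] and makes the asymptotic regime precise: the selection quality tends to $1$ and $\gamma=o(1/k)$. Our comparison with [2] concerns the statements in its main text; we have not examined its appendix.

**Greedy and Threshold Algorithms.** The averaging step and the contraction of the gap are due to Nemhauser, Wolsey and Fisher [3]. Goundan and Schulz [4] treat inexact selection. Ignoring gains below a small fraction of the best singleton value is part of the threshold greedy algorithm of Badanidiyuru and Vondrák [5]. Li, Shin and Tsourdos [6] bound the gains of discarded elements by a fraction of the output value, as we do, but then pay for them with an extra multiplicative factor. Distinguishing between a small remaining gap and steady progress is familiar from threshold methods [7, 9]. We claim none of these ingredients. Our contribution is the observation that such a distinction, made once at the start, removes deletion from the analysis of PhaseWin.

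## 3. Method

### 3.1. The Selection Problem

Let $\mathcal V$ be a finite set of regions and let $1\le k\le|\mathcal V|$. For $\mathcal F:2^{\mathcal V}\to\mathbb R_{\ge0}$, the *gain* of a region $r$ on a set $A$ is
$$\Delta(r\mid A)=\mathcal F(A\cup\{r\})-\mathcal F(A).$$
The function is *monotone submodular* if $\Delta(r\mid A)\ge\Delta(r\mid B)\ge0$ whenever $A\subseteq B$ and $r\notin B$. Fix a set $O$ maximizing $\mathcal F$ among sets of size at most $k$, and write $\mathrm{OPT}=\mathcal F(O)$.

### 3.2. Phase-Window Search

We describe PhaseWin in the form analyzed in [1, Appendix E]. Its parameters are deletion and selection ratios $0\le\gamma<\alpha\le1$ and window tolerances $\beta_1,\dots,\beta_k\in(0,1]$. Put $\kappa_i=\alpha\beta_i$. A region is *live* until it is selected or discarded. Each phase has three steps.

1. **Anchor.** Compute the gains of all live regions on the current solution. Select a region of largest gain, and call that gain $a$.
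2. **Pruning.** Among the other live regions, discard those whose computed gain is at most $\gamma a$. Those whose computed gain is at least $\alpha a$ form the pool.
3. **Window.** Select further regions from the pool. A region can become the $i$-th element of the solution only if its current gain is at least $\kappa_i a$. The phase may end at any time, and pool regions that were not selected stay live.

The search stops when $k$ regions are selected or none is live. The window size, window policy, deferrals and early exits may be arbitrary, and may be random.

Write $v_1,\dots,v_n$ for the selected regions in order, where $n\le k$. Let $S_i=\{v_1,\dots,v_i\}$, and let $S=S_n$ be the output.

### 3.3. Theory Analysis

The benchmark is the classical guarantee. We do not use it; our argument reproves it as the case $\kappa_i=1$, $\gamma=0$.

**Proposition 3.1** ([3]). *For monotone submodular $\mathcal F$, the value reached by $k$ greedy steps is at least $(1-1/e)\,\mathrm{OPT}$.*

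**Theorem 3.1** (Approximation Guarantee). *If $\mathcal F$ is monotone submodular, every run of PhaseWin satisfies*
$$\mathcal F(S)\ \ge\ \min\left\{\frac1{1+k\gamma},\ \ 1-\prod_{i=1}^k\Bigl(1-\frac{\kappa_i}{k}\Bigr)\right\}\mathrm{OPT}.\tag{1}$$
*In particular, let $\bar\kappa=\frac1k\sum_i\kappa_i$. If $k\gamma\le1/(e-1)$, then $\mathcal F(S)\ge(1-e^{-\bar\kappa})\,\mathrm{OPT}$. As $\bar\kappa\to1$, this reads*
$$\mathcal F(S)\ \ge\ \Bigl(1-\frac1e-o(1)\Bigr)\mathrm{OPT}.$$

**Remark 3.1.** The proof is in Appendix A. The $o(1)$ in [1] refers to $\alpha$ and $\beta_i$ close to $1$ and $\gamma$ sufficiently small, as the last step of its proof specifies. Theorem 3.1 contains that regime. It needs neither large $k$, nor increasing $\beta_i$, nor a bound on the fraction of early exits. Appendix B recovers the finite constants of [1, 2].

| Analysis | Ratio when all $\kappa_i=\kappa$ | Deletion ratio giving $1-1/e-o(1)$ as $\kappa\to1$ |
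|---|---|---|
| [1, 2] | $\dfrac{1-\left(1-\kappa(1+k\gamma)/k\right)^k}{1+k\gamma}$ | $\gamma=o(1/k)$ |
| Theorem 3.1 | $\min\left\{\dfrac1{1+k\gamma},\ 1-\left(1-\dfrac\kappa k\right)^k\right\}$ | $\gamma\le\dfrac1{(e-1)k}$ |

**Remark 3.2** (Other acceptance rules). The proof treats one run at a time. It only needs numbers $\kappa_i\in[0,1]$ such that $v_i$ gains at least $\kappa_i$ times the anchor gain of its phase. The main text of [1] describes a variant that accepts a gain of at least $\theta$ times the previously accepted gain. For that variant, (1) holds with $\kappa_i=\theta^{i-1}$. For any other acceptance rule, including a randomized one, (1) holds with the ratios observed in the run.

## 4. Examples

Three examples show why a parameter regime and the conventions of Section 3.2 are needed. None is used in the proof.

**The pruning threshold is sharp.** Let $\mathcal F$ be additive, with one region of weight $1$ and $k-1$ regions of weight $\gamma$. The first phase discards all the light regions, so
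$$\frac{\mathcal F(S)}{\mathrm{OPT}}=\frac1{1+(k-1)\gamma}.$$
If $k\to\infty$ and $k\gamma\to c>1/(e-1)$, this tends to $1/(1+c)<1-1/e$. For fixed $\gamma>0$ it tends to $0$, so the $o(1)$ cannot be read as a limit in $k$ alone.

**Unselected pool regions must stay live.** The proof in [1] and the full algorithm in its appendix keep these regions, although its abbreviated Algorithm 1 does not show their return. Let $\mathcal F$ be the length of a union of intervals. Take $k$ disjoint unit intervals and a duplicate of the first. With unfavorable tie-breaking, the first interval is the anchor, all other candidates enter the pool, and the duplicate triggers an immediate exit. Dropping the pool would then give value $1$, whereas $\mathrm{OPT}=k$.

**A moving reference needs $\theta\to1$.** Consider the variant in Remark 3.2, again with the length objective. Take the intervals $[x_j,x_j+1]$ for $0\le j<k$, where $x_0=0$ and $x_j=\theta+\dots+\theta^j$. Add $k$ disjoint unit intervals far away. If ties favor the first family in order, its gains are $1,\theta,\theta^2,\dots$, and each passes the test. The output has value at most $1/(1-\theta)$, whereas $\mathrm{OPT}=k$.

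## 5. Conclusion

The PhaseWin guarantee follows from the classical greedy argument, because the region that this argument needs survives pruning unless the output is already good. This shortens the proof, improves the bound, and determines asymptotically how much pruning is compatible with the ratio $1-1/e$.

## Appendix A. Full Proof

**Proof of Theorem 3.1.** Throughout a phase with anchor gain $a$, every live region has gain at most $a$, by submodularity. Also $a\le\mathcal F(S)$, since $\mathcal F$ is nonnegative and monotone. Hence:

- **(S)** Each $v_i$ gains at least $\kappa_i$ times as much as any region that is live when $v_i$ is selected.
- **(D)** A region is discarded only after showing a gain of at most $\gamma\mathcal F(S)$.

Let $d_i=\mathrm{OPT}-\mathcal F(S_i)$. If $d_n\le k\gamma\mathcal F(S)$, then $\mathcal F(S)\ge\mathrm{OPT}/(1+k\gamma)$ and (1) holds. So assume that $d_n>k\gamma\mathcal F(S)$.

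Fix $0\le i\le n$. Adding the regions of $O$ to $S_i$ one at a time gives
$$0<d_n\le d_i\le\mathcal F(S_i\cup O)-\mathcal F(S_i)\le\sum_{o\in O\setminus S_i}\Delta(o\mid S_i).$$
Thus some $o\in O\setminus S_i$ has $\Delta(o\mid S_i)\ge d_i/k$. Its earlier gains were no smaller, so
$$\Delta(o\mid S_j)\ \ge\ d_i/k\ >\ \gamma\mathcal F(S)\qquad\text{for all }j\le i.\tag{2}$$
By (D), $o$ is live for as long as the solution is $S_i$. If $i<k$, the search therefore selects another region, and (S) gives
$$d_{i+1}\le\Bigl(1-\frac{\kappa_{i+1}}k\Bigr)d_i.$$
It follows that $n=k$. Multiplying these inequalities and using $d_0\le\mathrm{OPT}$ proves (1).

Finally, $\prod_i(1-\kappa_i/k)\le e^{-\bar\kappa}$. If $k\gamma\le1/(e-1)$, then also $1/(1+k\gamma)\ge1-1/e\ge1-e^{-\bar\kappa}$, which gives the last assertion. ∎

## Appendix B. Recovering the Earlier Bounds

This appendix serves only for comparison and is not needed for Theorem 3.1.

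### B.1. The Finite Constant

Put $t=1+k\gamma$, $\lambda_i=\kappa_i/k$ and $\mu_i=1-t\lambda_i$. The most general ratio obtained in [1, Appendix E] is
$$C=\sum_{i=1}^k\lambda_i\prod_{j>i}\mu_j.$$
Its derivation multiplies inequalities by the $\mu_j$, so it presumes that they are nonnegative; [2] assumes this explicitly. When all $\mu_j\ge0$, we have $0\le\mu_j\le1-\lambda_j$, and telescoping gives
$$C=\frac{1-\prod_i\mu_i}{t}\le\frac1t,\qquad C\le\sum_i\lambda_i\prod_{j>i}(1-\lambda_j)=1-\prod_i(1-\lambda_i).$$
So the ratio in (1) is at least $C$.

If some $\mu_j<0$, then $k<t\le k+1$. Each affine map $x\mapsto\lambda_i+\mu_ix$ then sends $[0,1/k]$ into itself, since its values at the endpoints are $\lambda_i$ and $(1-(t-k)\lambda_i)/k$. Applying these maps to $0$ in turn produces $C$, so $C\le1/k$. The first anchor is a best singleton, and so it alone has value at least $\mathrm{OPT}/k$. Thus $\mathcal F(S)\ge C\cdot\mathrm{OPT}$ in every case.

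### B.2. Objectives with a Residual

In [2], the objective is $\mathcal F=h+R$. Here $h(X)$ is a nonnegative monotone submodular function of the set of blocks that $X$ meets in a fixed partition, so $h$ is itself monotone submodular. The residual satisfies $R(\varnothing)=0$ and has all gains in $[0,\varepsilon_R]$. Condition (19) of [2] is (S), and its condition (20) implies (D).

Run the argument of Appendix A from (S) and (D), with $h(O)$ in place of $\mathrm{OPT}$. Write $\Delta_h$ for the gains of $h$. Then
$$d_i=h(O)-\mathcal F(S_i)\le h(O)-h(S_i)\le\sum_{o\in O\setminus S_i}\Delta_h(o\mid S_i).$$
So some $o\in O\setminus S_i$ satisfies, for all $j\le i$,
$$\Delta(o\mid S_j)\ge\Delta_h(o\mid S_j)\ge\Delta_h(o\mid S_i)\ge d_i/k.$$
This gives (2), after which submodularity is not used again. Since $h(O)\ge\mathrm{OPT}-k\varepsilon_R$, inequality (1) holds with $\mathrm{OPT}-k\varepsilon_R$ in place of $\mathrm{OPT}$. The $\kappa_i$ in [2] are increasing, so each may be replaced by $\kappa_1$. Section B.1 then yields the search-objective bound of [2, Theorem 1, Eq. (26)], without using Assumption 2 of that paper.
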